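# On the limits of density estimation for stationary processes under bivariate dependence conditions

Claude

*Autonomous unpublished manuscript*

Minimax rates are obtained for estimating the marginal density of a stationary process with values in $[0,1]$, under the bivariate conditions of Castellana and Leadbetter. Their integrability condition gives mean square error $1/T$ at a point. When its envelope is at least of Ornstein–Uhlenbeck size, we show that estimation over convex, symmetric, translation invariant classes, in translation invariant norms, is exactly as hard as recovery from a deterministic $L_2$ error of size $T^{-1/2}$. For periodic Hölder densities of order $s$, the rate $1/T$ therefore holds in $L_p$ only for $p\le2$, and the squared uniform risk is of order $T^{-2s/(2s+1)}$. Exact rates are also found under every polynomial rate of absolute regularity. For sequences with bounded dependence index, the i.i.d. rate holds for $p<2+1/s$ and fails for $p>2+1/s$.

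density estimation \* stationary processes \* minimax lower bounds \* optimal recovery

## 1. Introduction

Castellana and Leadbetter [7] found that the marginal density $f$ of a stationary process observed on $(0,T)$ can be estimated at a point with variance of order $1/T$, the 'full rate'. Their dependence hypothesis involves only the joint density $f_t$ of $X_0$ and $X_t$:
$$|f_t(x,y)-f(x)f(y)|\le\Psi(t),\qquad \Psi\in L_1(0,\infty).\tag{1.1}$$
From a 'dependence index' of the same bivariate kind they obtained the i.i.d. variance for sequences, and intermediate rates for more regular processes.

Pointwise minimax bounds for the full and intermediate rates are known (cf. [3, 2]). The full rate is also attained by local time and projection estimators [4, 8]. Uniform results use stronger assumptions. Bosq [3] comes within logarithmic factors of the full rate under geometric mixing, and scalar diffusions are treated in [15]. To our knowledge, no lower bound larger than $1/T$ has been given for the $L_p$ or uniform risk under (1.1).

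We determine what the bivariate conditions yield for these global errors, allowing arbitrary estimators. The main result, Theorem 4.1, identifies the minimax risk under (1.1) with a squared modulus of continuity relative to $L_2$, for the classes and losses specified in Section 2 and envelopes satisfying (4.1). Such moduli are known to govern the estimation of a single linear functional [9]. Here they govern the estimation of the whole function. Among these classes, the full rate can be uniform in $x$ only for the finite dimensional ones.

Section 2 contains preliminary results. Section 3 treats sequences, for which the rate over a Hölder class changes at $p=2+1/s$. For independent data there is no such change at finite $p$ [12], although one occurs for spatially inhomogeneous classes [10]. Section 4 contains the main result. Section 5 shows that, on the polynomial scale, absolute regularity at rate $1/t$ is exactly what restores the full rate for $2<p<\infty$. In the uniform norm it restores the rate up to an unavoidable factor $\log T$. Section 6 concerns the intermediate rates. At the single critical value of $p>2$ in Sections 3 and 6, the bounds differ by a factor $\log^2T$.

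In the main lower bounds, a process with uniform marginal occasionally imitates another density for the whole period of observation. The long range covariance so created is then cancelled exactly. The cancellation is in the spirit of the counterexamples to the central limit theorem of Herrndorf [11] and Bradley [5]. As usual in minimax bounds, the unfavourable process depends on $T$.

## 2. Notation and preliminary results

All processes are strictly stationary, measurable and $[0,1]$-valued. Functions on $[0,1]$ are extended periodically. We write $\Delta_t(x,y)=f_t(x,y)-f(x)f(y)$, and $\mu$ for the empirical measure of the observations. The symbols $\lesssim$, $\asymp$ refer to constants independent of the sample size, which is taken to be large.

A set $\Phi$ of continuous periodic functions is *admissible* if it is convex, symmetric and translation invariant, and its members satisfy $\int_0^1\varphi=0$ and $|\varphi|\le\frac14$. The unknown density lies in $F=1+\Phi$. Error is measured by a translation invariant seminorm $\|\cdot\|$, defined on a function space containing $F$ and bounded on $\Phi$. The *minimax risk* of a class of processes is $\inf\sup E\|\hat f-f\|^2$, with the infimum over all estimators and the supremum over the class.

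Define
$$\omega(\varepsilon)=\sup\{\|\varphi\|:\ \varphi\in\Phi,\ \|\varphi\|_2\le\varepsilon\}.$$
Convexity gives $\omega(\lambda\varepsilon)\le\max(1,\lambda)\omega(\varepsilon)$. Since $(g-f)/2\in\Phi$ for $f,g\in F$,
$$\|g-f\|\le\omega(\varepsilon)\,(2+\|g-f\|_2/\varepsilon),\qquad\varepsilon>0.\tag{2.1}$$
Approximate minimizers over $F$ will be taken from a fixed uniformly dense sequence, so that they are measurable.

For $s>0$ put $r=\lceil s\rceil-1$. The Hölder class $\Phi_s$ consists of all periodic $\varphi$ with $\int\varphi=0$, $|\varphi|\le\frac14$ and $|\varphi^{(r)}(x)-\varphi^{(r)}(y)|\le L_0|x-y|^{s-r}$, where $L_0>0$ is fixed.

Fix a non-zero $C^\infty$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le\frac12$. When $[0,1]$ is divided into $M$ equal cells, let $\psi_c(x)=\psi(Mx-c+1)$ on the $c$th cell, and $\psi_c=0$ elsewhere. There is $c_0>0$ such that $\sum_c b_c\psi_c\in\Phi_s$ whenever $\max|b_c|\le c_0M^{-s}$.

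The de la Vallée Poussin kernel $W_N$ is a trigonometric polynomial of degree less than $2N$, with integral one, such that (cf. [16, Ch. III])
$$\|W_N\|_1\le3,\qquad\|W_N\|_\infty\le5N,\qquad\sup_{\varphi\in\Phi_s}\|W_N*\varphi-\varphi\|_\infty\le CN^{-s}.$$
Hölder's inequality then gives, for all $q\ge1$,
$$\|\varphi\|_\infty\le5N^{1/q}\|\varphi\|_q+CN^{-s},\qquad\varphi\in\Phi_s.\tag{2.2}$$

**Lemma 2.1.** *For $\Phi_s$ and the $L_p$ norm, $2\le p\le\infty$, we have $\omega(\varepsilon)\asymp\varepsilon^\theta$ for $0<\varepsilon\le1$, where*
$$\theta=\frac{2s+2/p}{2s+1}.$$
*The upper bound holds for all $\varepsilon>0$.*

**Proof.** Let $N=\lceil\varepsilon^{-2/(2s+1)}\rceil$. For the upper bound use (2.2) with $q=2$, and $\|\varphi\|_p\le\|\varphi\|_\infty^{1-2/p}\|\varphi\|_2^{2/p}$. It is trivial for $\varepsilon>1$. For the lower bound take a small multiple of $N^{-s}\psi_1$, with $M=N$. □

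Next let $V(h)=h^{-\kappa}$ with $0<\kappa\le1$, or let $V(h)=\log(e/h)$ and $\kappa=0$. Define $h_1,h_2$ by
$$Th_1^{2s}=V(h_1),\qquad Th_2^{2s+1}=V(h_2).\tag{2.3}$$
Put $p_*=2+\kappa/s$. Let $r_T=h_1^{2s}$ for $1\le p\le p_*$, and $r_T=h_2^{2s+2/p}$ for $p_*<p\le\infty$.

**Lemma 2.2.** *Suppose that, throughout a class of processes, $f\in1+\Phi_s$ and $\operatorname{Var}[W_N*\mu(x)]\le CV(1/N)/T$ for all $N,x$. Then the minimax $L_p$ risk is $O(r_T)$, except when $p=p_*>2$, in which case it is $O(r_T\log^2T)$.*

**Proof.** For $p\le2$ use $W_N*\mu$ with $N=\lceil1/h_1\rceil$.

For $p>2$ put $D_0=W_1-1$ and $D_j=W_{2^j}-W_{2^{j-1}}$. Then $f=1+\sum_jD_j*f$ and $|D_j*f|\le C_12^{-js}$. Estimate the $j$th term by $D_j*\mu$, truncated at $\pm C_12^{-js}$. Its error $e_j$ satisfies
$$|e_j|\le\min(2C_12^{-js},|P_j|),\qquad P_j=D_j*\mu-D_j*f.$$
Write $h=2^{-j}$ and $v=V(h)/T$. Then $E\|P_j\|_2^2\lesssim v$. Also $\|P_j\|_\infty\le2h^{-1/2}\|P_j\|_2$, since $P_j$ has degree less than $2/h$. Interpolation between $L_2$ and $L_\infty$, with Jensen's inequality, gives
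$$E\|e_j\|_p^2\lesssim\min\{h^{2s},\ h^{2s(1-2/p)}v^{2/p},\ h^{2/p-1}v\}.$$

We sum the square roots over $j$. If $p<p_*$, use the second bound for $h\ge h_1$ and the first for $h<h_1$. Both decay geometrically away from $h_1$, where they equal $h_1^{2s}$. If $p>p_*$, use the third for $h\ge h_2$ and the second for $h<h_2$. Both decay geometrically away from $h_2$, where they equal $h_2^{2s+2/p}$. If $p=p_*$, the second bound equals $r_T$ on the $O(\log T)$ levels between $h_1$ and $h_2$, and the other levels are summed using the first and third. □

**Lemma 2.3.** *Let $\xi$ be a random element of $\Phi$ with $\|\xi\|=d$. Let $P_0$, and $P_\varphi,Q_\varphi$ for each value $\varphi$ of $\xi$, be laws for the data. Suppose that for all events $A$,*
$$P_\varphi(A)\ge c_1Q_\varphi(A),\qquad P_0(A)\ge c_2\big(EQ_\xi(A)-\tfrac14\big).$$
*Then for any estimator, either $P_0\{\|\hat f-1\|\ge d/2\}\ge c_2/4$, or $P_\varphi\{\|\hat f-1-\varphi\|\ge d/2\}\ge c_1/2$ for some $\varphi$.*

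**Proof.** Let $A=\{\|\hat f-1\|\ge d/2\}$. The first conclusion holds if $EQ_\xi(A)\ge\frac12$. Otherwise $Q_\varphi(A^c)\ge\frac12$ for some $\varphi$, and the triangle inequality gives the second. □

## 3. Stationary sequences

The dependence index sequence of [7] is bounded by $B$ when
$$\sup_{x,y}\sum_{i\ge1}|\Delta_i(x,y)|\le B.\tag{3.1}$$
The case $B=0$ is pairwise independence.

**Theorem 3.1.** *Let $B\ge0$. The minimax $L_p$ risk from $n$ observations, over sequences satisfying (3.1) with $f\in1+\Phi_s$, is of exact order*
$$n^{-2s/(2s+1)}\quad(1\le p<2+1/s),\qquad n^{-(s+1/p)/(s+1)}\quad(2+1/s<p\le\infty).$$
*At $p=2+1/s$ the lower bound holds, and the upper bound holds with an extra factor $\log^2n$.*

The lower bound uses the following construction. Let $m=1$ or $m=M$. Let $(b_1,\dots,b_M)$ have independent symmetric signs in $m$ positions chosen uniformly at random, and zeros elsewhere. Thus $Eb_c=0$ and $Eb_cb_{c'}=(m/M)1_{c=c'}$. Put $\xi=\rho\sum_cb_c\psi_c$. Independently, choose cells $\mathbf C=(C_1,\dots,C_{2n})$ independently and uniformly. A cell is *crowded* if it is chosen more than $4n/M$ times. By Chernoff's bound,
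$$P\{\text{some cell is crowded}\}\le Me^{-2n/(3M)}.\tag{3.2}$$

**Lemma 3.2.** *Let $0<\rho\le1$ and $4nm\rho^2\le M^2$. There are random variables $\eta_1,\dots,\eta_{2n}\in[-1,1]$, and a fair coin independent of $(\mathbf C,\xi)$, such that*

(i) *$E(\eta_k\mid\mathbf C)=0$, and $E(\eta_k\eta_l\mid\mathbf C)=0$ for $k\ne l$;*

(ii) *$\eta_k=\rho b_{C_k}$ for all $k$, if the coin shows heads and no cell is crowded.*

**Proof.** Put $\eta_k=0$ when $C_k$ is crowded. On heads, put $\eta_k=\rho b_{C_k}$ for all other $k$.

On tails, treat the uncrowded cells independently. To the $N$ indices that chose a given cell, assign in uniformly random order $\lfloor N/2\rfloor$ values $A_N$, as many values $-A_N$, and one zero if $N$ is odd. These variables have mean zero. For $N\ge2$, any two have covariance
$$-A_N^2\,\frac{2\lfloor N/2\rfloor}{N(N-1)}.$$
The fraction is at least $1/N\ge M/(4n)\ge\rho^2m/M$. So $A_N\le1$ can be chosen to make the covariance $-\rho^2m/M$, which cancels that on heads. Indices in different cells are uncorrelated on both heads and tails. □

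**Proof of Theorem 3.1.** As in [7, Section 3],
$$n\operatorname{Var}[W_N*\mu(x)]\le EW_N^2(x-X_1)+18B\lesssim N.$$
Lemma 2.2, with $T=n$ and $\kappa=1$, gives the upper bounds.

For the lower bounds take $M=\lceil1/h_1\rceil$, $m=M$ if $p\le p_*$, and $M=\lceil1/h_2\rceil$, $m=1$ if $p>p_*$. Let $\rho=cM^{-s}$. By (2.3),
$$n/M\asymp M^{2s+1}/m.\tag{3.3}$$
Hence for small $c$ Lemma 3.2 applies, $\xi\in\Phi_s$, and (3.2) tends to zero. The norm $\|\xi\|_p$ is non-random, and its square is of order $\rho^2(m/M)^{2/p}\asymp r_n$.

Given all these variables, draw $X_1,\dots,X_{2n}$ independently, $X_k$ having density
$$M(1+\eta_k\psi_{C_k})\quad\text{on the cell }C_k.\tag{3.4}$$
By (i), the $X_k$ are uniform and pairwise independent. Concatenate independent copies of this block, and shift the origin uniformly over the $2n$ positions. The resulting sequence is stationary, uniform and pairwise independent. Let $P_0$ be the law of its first $n$ terms.

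Let $P_\varphi=Q_\varphi$ be the law of an i.i.d. sample from $1+\varphi$. If $\eta_k$ were always $\rho b_{C_k}$, the block would, given $\xi$, be i.i.d. from $1+\xi$. The observations lie in one block for at least half of the shifts. Thus (ii) and (3.2) give $P_0(A)\ge\frac14(EQ_\xi(A)-o(1))$, uniformly in $A$. Lemma 2.3 completes the proof. □

## 4. Continuous parameter processes

In this section and the next, $\Psi$ is a fixed integrable function such that, for some $c>0$,
$$\Psi(t)\ge c\,t^{-1/2}e^{-t/c},\qquad t>0.\tag{4.1}$$
This includes the envelopes $Kt^{-1/2}e^{-\lambda t}$ of Ornstein–Uhlenbeck type.

Let $\beta(t)$ be the coefficient of absolute regularity between $\sigma(X_u;u\le0)$ and $\sigma(X_u;u\ge t)$. It is the total variation distance between the joint law of past and future and the product of their laws, and is subadditive over independent processes (cf. [6]).

For $a\ge0$, let $\mathcal P_a(\Phi)$ be the class of processes with $f\in1+\Phi$ which satisfy (1.1) and
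$$\beta(t)\le t^{-a},\qquad t>0.\tag{4.2}$$
For $a=0$, (4.2) is no restriction. The path is observed on $[0,T]$.

**Theorem 4.1.** *For every admissible $\Phi$ and seminorm as in Section 2, the minimax risk over $\mathcal P_0(\Phi)$ is of exact order*
$$\omega(T^{-1/2})^2.$$
*This holds for all $T\ge1$, with constants depending only on $\Psi$.*

The proof uses four lemmas. The first is a known consequence of (1.1) (cf. [4]).

**Lemma 4.2.** *Let $f\in F$ and let (1.1) hold. The empirical measure of an interval of length $b$ has a.s. a density $\ell\in L_2$, and $E(\ell(x)-f(x))^2\le2\|\Psi\|_1/b$ for a.e. $x$.*

**Proof.** The Fejér kernel $K_N$ is a probability density, so (1.1) gives $\operatorname{Var}[K_N*\mu(x)]\le2\|\Psi\|_1/b$. Integrate in $x$ and let $N\to\infty$. By Parseval's identity and monotone convergence, the Fourier coefficients of $\mu$ have summable variances. Since $f\in L_2$, the density $\ell$ exists and $K_N*(\ell-f)\to\ell-f$ in $L_2(P\times dx)$. Apply Fatou's lemma along a subsequence. □

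The next lemma turns a randomly varying density into a process. An *environment with constant $C_0$* is a stationary process $\{\pi_t\}$ with step function paths, whose values are continuous probability densities between $\frac14$ and $2$, such that
$$|\operatorname{Cov}(\pi_0(x),\pi_t(y))|\le C_0e^{-|t|}\quad\text{for all }t,x,y,\qquad\beta_\pi(t)\le C_0t^{-a}\quad\text{for }t>0.$$

**Lemma 4.3.** *There is $\nu=\nu(C_0,a,\Psi)$ with the following property. Each environment with constant $C_0$ yields a process $X$ with marginal density $E\pi_0$, continuous paths and continuous bivariate densities, satisfying (1.1) and (4.2). The path of $X$ on $[0,T]$ is a fixed function of $\{\pi_t;\,0\le t\le\nu T+1\}$ and of an independent process whose law is fixed.*

**Proof.** Let $U$ be stationary reflected Brownian motion on $[0,1]$, independent of $\pi$, run at the speed for which its transition density is
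$$u_t(x,y)=1+2\sum_{k\ge1}e^{-2k^2t}\cos(\pi kx)\cos(\pi ky).$$
Then $|u_t-1|\le2e^{-t}\sum_{k\ge1}e^{-k^2t}\le2t^{-1/2}e^{-t}$. By the Markov property, $\beta_U(t)\le t^{-1/2}e^{-t}$.

Let $q_t=\int_t^{t+1}\pi_v\,dv$, with distribution function $G_t$, and put $Z_t=G_t^{-1}(U_t)$. This process is stationary and continuous, with marginal density $E\pi_0$. The joint density of $Z_0,Z_t$ is
$$E[q_0(x)\,q_t(y)\,u_t(G_0(x),G_t(y))].$$
It is continuous by bounded convergence. It differs from the product of the marginals by at most
$$8t^{-1/2}e^{-t}+|\operatorname{Cov}(q_0(x),q_t(y))|\le Ct^{-1/2}e^{-t/2}.$$
For $t\ge2$ we have $\beta_Z(t)\le\beta_U(t)+\beta_\pi(t-1)$, so $\beta_Z(t)\le Ct^{-a}$ for all $t>0$. Here $C=C(C_0,a)$.

Put $X_t=Z_{\nu t}$. For large $\nu$, (1.1) follows from (4.1). If $a>0$, (4.2) holds once $C\nu^{-a}\le1$. □

Environments will be built from trains of non-overlapping pulses.

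**Lemma 4.4.** *Let $H$ be a step function vanishing outside $[0,D)$, with $|H|\le1$. Let $\zeta$ be a bounded, centred random continuous function, and let $0<\lambda D\le1/(2e)$. There is a stationary point process $\{\tau_i\}$ of intensity $\lambda$, with gaps exceeding $D$, which misses any given interval of length $2D$ with probability at least $1/e$, and has the following property. If $\zeta_i$ are independent copies of $\zeta$, independent of the points, then $Y_t=\sum_iH(t-\tau_i)\zeta_i$ satisfies*
$$\operatorname{Cov}(Y_0(x),Y_t(y))=\lambda\,E[\zeta(x)\zeta(y)]\int H(u)H(u+t)\,du,\qquad\beta_Y(t)\le6e\lambda D\,1_{t<3D}.$$

**Proof.** Choose $r\le1/(2D)$ with $re^{-2rD}=\lambda$, so that $r\le e\lambda$. From a Poisson process of rate $r$, delete every point having another within distance $D$ (Matérn's thinning). This gives the assertions about the points. Distinct pulses have independent centred marks, which gives the covariance.

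Attach marks to all the Poisson points. The past of $Y$ up to time $0$ depends only on those in $(-\infty,D]$. The future from time $t$ depends only on those in $[t-2D,\infty)$. Past and future are therefore independent if $t\ge3D$.

Otherwise, recompute the future after resampling the marked points in $[t-2D,D]$. This gives a copy of the future which is independent of the past. It equals the true future unless one of the two configurations in that interval is non-empty, an event of probability at most $6rD$. □

The last lemma contains the main construction. It is stated with a mixing rate, for use in Section 5.

**Lemma 4.5.** *Let $0\le a<1$, $T\ge1$ and $0<w\le T^{-a}$. Let $\varphi\in\Phi$ satisfy $0<wT\|\varphi\|_2^2\le1$. For every estimator, at least one of the following holds:*

(i) *its risk is at least $\|\varphi\|^2/(8e)$ at some process in $\mathcal P_a(\Phi)$;*

(ii) *its risk is at least $cw\|\varphi\|^2$ at a process in $\mathcal P_a(\Phi)$ with $f=1$, where $c=c(a,\Psi)>0$.*

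**Proof.** Put $A_j=A\,2^{-j(1-a)/2}$, with $A$ chosen so that $\sum_{j\ge0}A_j=\frac14$. The environments below will have a constant $C_0$ depending only on $a$. Let $\nu$ be the corresponding number from Lemma 4.3, and set
$$S=\nu T+1,\qquad\delta=\frac{A^2}{8e(\nu+1)}.$$
Choose $L=2^J$ with $2S\le L<4S$, and put $v=\delta wL\|\varphi\|_2^2$. Since $L<4(\nu+1)T$, we have $v\le A^2/(2e)$.

Let $\varphi_k$ be the Fourier coefficients of $\varphi$. Let $N$ be a random integer with $P\{N=k\}=|\varphi_k|^2/\|\varphi\|_2^2$; note that $N\ne0$. With an independent uniform variable $\Theta$ on $[0,1]$ and an independent symmetric sign, define
$$\xi(x)=\pm\varphi(x-\Theta),\qquad\zeta(x)=\cos2\pi(Nx+\Theta).$$
Both are centred and have integral zero. Their covariances are proportional: with $K(x)=E\cos2\pi Nx$,
$$E\xi(x)\xi(y)=\|\varphi\|_2^2K(x-y),\qquad E\zeta(x)\zeta(y)=\tfrac12K(x-y).$$

Take the following independent pulse trains from Lemma 4.4.

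- $Y^*$ has $D=L$, $H=1_{[0,L)}$, marks distributed as $\xi$, and intensity $\delta w/L$.
- For $0\le j<J$, $Y^j$ has $D=2^{j+1}$, $H=1_{[0,2^j)}-1_{[2^j,2^{j+1})}$, marks distributed as $A_j\zeta$, and intensity $v/(2\cdot4^jA_j^2)$.

The products $\lambda D$ are $\delta w$ and $vA^{-2}2^{-ja}$ respectively. Both are at most $1/(2e)$, as required.

Write $\Lambda_l(t)=(l-|t|)_+/l^2$. The autocorrelation of $1_{[0,l)}$ is $l^2\Lambda_l$. By the parallelogram identity, that of $1_{[0,l)}-1_{[l,2l)}$ is $4l^2(\Lambda_l-\Lambda_{2l})$. Hence $Y^*$ and $Y^j$ have covariances
$$v\Lambda_L(t)K(x-y)\qquad\text{and}\qquad v\,(\Lambda_{2^j}-\Lambda_{2^{j+1}})(t)\,K(x-y).$$
These telescope, so that $Y=Y^*+\sum_jY^j$ satisfies
$$\operatorname{Cov}(Y_0(x),Y_t(y))=v\Lambda_1(t)K(x-y).\tag{4.3}$$
This vanishes for $|t|\ge1$ and is at most $e^{-|t|}$ in modulus. Also $|Y|\le\frac14+\sum A_j\le\frac12$.

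For $a>0$, Lemma 4.4 gives
$$\beta_Y(t)\le3\sum_{j:\,6\cdot2^j>t}2^{-ja}+6e\delta w\,1_{t<3L}.$$
The first term is at most $C(a)t^{-a}$. When $t<3L$ we have $w\le T^{-a}\le12(\nu+1)t^{-a}$, so the second is at most $9A^2t^{-a}$. For $a=0$ we use $\beta_Y\le1$.

Thus, for each $g\in\Phi$, $\pi_t=1+g+Y_t$ is an environment with mean $1+g$ and constant depending only on $a$. Let $P_g$ be the law on $[0,T]$ of the corresponding process, which belongs to $\mathcal P_a(\Phi)$. Let $Q_g$ be the law given by the same formulas when $Y^*$ is omitted. This auxiliary law need not come from the class.

With probability at least $1/e$, no pulse of $Y^*$ starts in $(-L,S]$. Then $Y^*$ vanishes on $[0,S]$, so
$$P_g\ge e^{-1}Q_g.$$
At most one pulse of $Y^*$ can start in $(S-L,0]$, so one does with probability $\delta w(L-S)/L\ge\delta w/2$. In that case $Y^*$ equals a single copy of $\xi$ throughout $[0,S]$. Hence
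$$P_0\ge\tfrac12\delta w\,EQ_\xi.$$
Since $\xi\in\Phi$ and $\|\xi\|=\|\varphi\|$, Lemma 2.3 gives the result, with $c=\delta/32$. □

**Proof of Theorem 4.1.** For the lower bound, apply Lemma 4.5 with $a=0$ and $w=1$, and take the supremum over $\varphi$.

For the upper bound, let $\ell$ be the density of Lemma 4.2 for $[0,T]$. Choose $\hat f\in F$ minimizing $\|\hat f-\ell\|_2$ to within $T^{-1/2}$. Then $\|\hat f-f\|_2\le2\|\ell-f\|_2+T^{-1/2}$. Apply (2.1) with $\varepsilon=T^{-1/2}$. □

Note that the processes used in the lower bound have continuous bivariate densities. They therefore satisfy all the hypotheses of [7, Theorem 5.2] at every $x\in(0,1)$. The proof also shows that an error of order $\omega(T^{-1/2})$ occurs with probability bounded away from zero.

**Corollary 4.6.** *The minimax risk over $\mathcal P_0(\Phi)$ is $O(1/T)$ if and only if $\|\varphi\|\le C\|\varphi\|_2$ on $\Phi$ for some $C$. For the uniform norm, this holds if and only if $\Phi$ spans a finite dimensional space.*

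**Proof.** Since $\Phi$ contains small multiples of its members, the inequality is equivalent to $\omega(\varepsilon)=O(\varepsilon)$. It extends by scaling to the span of $\Phi$. For the uniform norm, it implies $\sum_{i\le d}e_i(x)^2\le C^2$ for any orthonormal $e_1,\dots,e_d$ in the span. Integration gives $d\le C^2$. The converse follows from equivalence of norms in finite dimension. □

## 5. The effect of mixing

We now find how much mixing must be added to (1.1) to recover the full rate for Hölder densities.

**Theorem 5.1.** *Let $s>0$, $a\ge0$ and $1\le p\le\infty$. The minimax $L_p$ risk $R_T$ over $\mathcal P_a(\Phi_s)$ satisfies*
$$R_T\asymp\begin{cases}T^{-1}&\text{if }p\le2,\text{ or if }a\ge1\text{ and }p<\infty,\\[2pt] T^{-1+(1-a)(1-2/p)/(2s+1)}&\text{if }a<1\text{ and }2<p\le\infty,\\[2pt] T^{-1}\log T&\text{if }a\ge1\text{ and }p=\infty.\end{cases}$$

**Proof.** *Lower bounds.* For $a<1$ and $p>2$, Lemma 4.5 with $w=T^{-a}$ and Lemma 2.1 give
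$$R_T\gtrsim T^{-a}\omega(T^{-(1-a)/2})^2\asymp T^{-a-(1-a)\theta}.$$
This is the second rate, since $1-\theta=(1-2/p)/(2s+1)$.

For the other cases let $\pi_t=1+\sum_{c\le M}\eta_c(t)\psi_c$. Here the $\eta_c$ are independent signs, all redrawn at the points of one Poisson process of unit rate. Under hypothesis $0$ every sign is symmetric. Under hypothesis $c$, the $c$th sign has mean $\rho$ instead, so that the marginal density is $1+\rho\psi_c$.

Covariances and mixing coefficients are at most $e^{-|t|}$, so Lemma 4.3 applies. The expected number of draws affecting $[0,\nu T+1]$ is $\nu T+2$. The Kullback divergence of hypothesis $c$ from hypothesis $0$ is therefore at most $(\nu T+2)\rho^2$ for the environment, and hence also for the observed path.

The standard testing bounds [14, Theorems 2.2 and 2.5] give risk $\gtrsim d^2$ when the hypotheses are at mutual distance at least $d$, and the divergences are at most $1$ (for $M=1$) or $\frac1{10}\log M$ (for $M\ge2$). Taking $M=1$ and $\rho=cT^{-1/2}$, with $c$ small, gives $R_T\gtrsim1/T$ for every $p$. For $p=\infty$ take $M=\lfloor T^{1/(4s)}\rfloor$ and $\rho=c(T^{-1}\log T)^{1/2}$, which gives $R_T\gtrsim T^{-1}\log T$. In both cases $\rho M^s\to0$, so the densities belong to $1+\Phi_s$.

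*Upper bounds.* For $p\le2$, Lemma 4.2 suffices. For $p>2$ we start from a median of block estimates, a device used for mixing data in [13].

Let $k\ge2$ be an integer, to be chosen below. Constants will not depend on $k$. Put
$$m=4k-1,\qquad b=\frac T{2m},\qquad\sigma^2=\frac{2\|\Psi\|_1}b,\qquad w=b^{-a},\qquad z=\sigma w^{-1/2}.$$
Our choices will give $b\ge1$, so $z\ge\sigma$. Divide $[0,T]$ into $2m$ intervals of length $b$. Let $\ell_1,\dots,\ell_m$ be the densities of Lemma 4.2 for alternate intervals, and $\tilde\ell$ their pointwise median.

Choose $g_k,g_2\in F$ minimizing the distance to $\tilde\ell$, in $L_k$ and $L_2$ respectively, to within $\sigma$. Define $\hat f=g_k$ if $\|g_k-\tilde\ell\|_k\le z$, and $\hat f=g_2$ otherwise. In either case
$$\|\hat f-f\|_2\le z+2\|\tilde\ell-f\|_2.\tag{5.1}$$
At each point, at least $2k$ of the numbers $|\ell_i-f|$ are at least $|\tilde\ell-f|$. Hence $E\|\tilde\ell-f\|_2^2\le m\sigma^2/(2k)\le2\sigma^2$.

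By Berbee's coupling [1], on an enlarged probability space there are independent $\ell_i^*$, distributed as $\ell_i$, with $P\{\ell_i^*\ne\ell_i\}\le\beta(b)\le w$. Let $Z(x)$ be the $k$th largest of the $|\ell_i^*(x)-f(x)|$. For a.e. $x$,
$$P\{Z(x)>y\}\le\binom mk(\sigma/y)^{2k}\le(4\sigma/y)^{2k}.$$
Thus $EZ(x)^k\le2(4\sigma)^k$, and $E\|Z\|_k^2\le32\sigma^2$.

Let $G$ be the event that at most $k$ couplings fail and that $\|Z\|_k+\sigma\le z$. By Markov's inequality, $P(G^c)\lesssim w+\sigma^2/z^2\lesssim w$. On $G$ we have $|\tilde\ell-f|\le Z$ a.e., so $\hat f=g_k$ and $\|\hat f-f\|_k\le2\|Z\|_k+\sigma$. Therefore
$$E[\|\hat f-f\|_k^2;G]\lesssim1/b.\tag{5.2}$$
On $G^c$, use (2.1) with $\varepsilon=z$, together with (5.1) and Lemma 2.1:
$$E[\|\hat f-f\|_p^2;G^c]\lesssim\omega(z)^2\big(P(G^c)+\sigma^2/z^2\big)\lesssim wz^{2\theta}\asymp b^{-1+(1-a)(1-\theta)}.\tag{5.3}$$

For $p<\infty$, take $k=\lceil p\rceil$ and add (5.2) and (5.3).

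For $p=\infty$, apply (2.2) to $(\hat f-f)/2$, with $q=k$ and $N=\lceil T^{1/(2s)}\rceil$. Then (5.2) gives
$$E[\|\hat f-f\|_\infty^2;G]\lesssim T^{1/(sk)}/b.$$
If $a<1$, fix $k$ with $1/(sk)\le(1-a)/(2s+1)$, so that this term is dominated by (5.3). If $a\ge1$, take $k=\lceil\log T\rceil$. Both terms are then $O(1/b)=O(T^{-1}\log T)$. □

Note that the processes giving the factor $\log T$ mix geometrically, uniformly in $T$. All the lower bounds remain valid if (4.2) is imposed on the strong mixing coefficient, which is smaller than $\beta$. The upper bounds have been proved only for absolute regularity.

When $a<1$ and $p>2$, an optimal estimator cannot benefit from additional smoothness.

**Theorem 5.2.** *Let $0\le a<1$ and $2<p\le\infty$. If an estimator has maximal $L_p$ risk $O(R_T)$ over $\mathcal P_a(\Phi_s)$, then its maximal risk over the members of this class with $f=1$ is already of order $R_T$. Hence no estimator attains the minimax rate for two different values of $s$.*

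**Proof.** Take $w=\eta T^{-a}$, with $0<\eta\le1$ fixed. For large $T$, Lemma 2.1 provides $\varphi$ as in Lemma 4.5 with
$$\|\varphi\|_p^2\ge c(wT)^{-\theta}\ge c'\eta^{-\theta}T^aR_T,$$
where $c'$ does not depend on $\eta$. For small $\eta$, alternative (i) of that lemma contradicts the hypothesis. So (ii) holds, giving risk $\gtrsim\eta^{1-\theta}R_T$ at a process with $f=1$. This process belongs to $\mathcal P_a(\Phi_{s'})$ for every $s'$, and for $s'>s$ the minimax risk of that class is $o(R_T)$. □

## 6. Intermediate rates

For more regular processes, [7, Theorem 5.4] replaces (1.1) by a condition on the dependence index function. Its supremum over $T$ is
$$I(\gamma)=\sup_{x,y}\int_\gamma^\infty|\Delta_t(x,y)|\,dt.$$
We consider the following bounds, for $0<\gamma\le1$ and fixed $B>0$:
$$\text{(a)}\quad I(\gamma)\le B\gamma^{-\kappa/(1-\kappa)},\ \ 0<\kappa<1;\qquad\qquad\text{(b)}\quad I(\gamma)\le B\log(e/\gamma).$$
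Case (b) is the behaviour found in [7] for regular normal processes with integrable covariance.

**Theorem 6.1.** *Over processes with $f\in1+\Phi_s$ satisfying* (a), *the minimax $L_p$ risk is of exact order*
$$T^{-2s/(2s+\kappa)}\quad(1\le p<2+\kappa/s),\qquad T^{-(2s+2/p)/(2s+1+\kappa)}\quad(2+\kappa/s<p\le\infty).$$
*At $p=2+\kappa/s$ the lower bound holds, and the upper bound holds with an extra factor $\log^2T$. Under* (b), *the exact order is $T^{-1}\log T$ for $1\le p\le2$, and $(T^{-1}\log T)^{(2s+2/p)/(2s+1)}$ for $2<p\le\infty$.*

**Proof.** These are the orders of $r_T$ for $V(h)=h^{-\kappa}$ and $V(h)=\log(e/h)$ respectively. Splitting the covariance integral at lag $\gamma$, as in [7], gives
$$T\operatorname{Var}[W_N*\mu(x)]\lesssim\gamma N+I(\gamma).$$
With $\gamma=V(1/N)/N$ this is $O(V(1/N))$, and Lemma 2.2 gives the upper bounds.

For the lower bounds, choose $M,m,\rho$ as in the proof of Theorem 3.1, using the present $h_1,h_2,p_*$. Put
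$$\gamma=\delta V(1/M)/M,\qquad n=\lceil T/\gamma\rceil,$$
where $\delta>0$ is fixed below. Then (3.3) holds. So, once the constant in $\rho$ is small enough in terms of $\delta$, Lemma 3.2 applies and (3.2) tends to zero.

Replace the $k$th term of the block by the path $G_k^{-1}(U^{(k)}_{t/\gamma})$, $0\le t<\gamma$. Here $G_k$ is the distribution function of (3.4), and the $U^{(k)}$ are independent copies of the reflected Brownian motion of Lemma 4.3. Concatenate independent blocks and shift the origin uniformly over $[0,2n\gamma)$. This gives a stationary process with $f=1$; let $P_0$ be its law on $[0,T]$. For a value $\varphi=\rho\sum b_c\psi_c$ of $\xi$, define $P_\varphi=Q_\varphi$ in the same way, with $\eta_k=\rho b_{C_k}$ throughout. Its marginal density is $1+\varphi$.

In each of these processes, given the shift, two values in different pieces are independent. Hence $\Delta_t=0$ for $t\ge\gamma$. For $t<\gamma$, the density (3.4) is at most $3M/2$ and has expectation $f$, so $|\Delta_t|\le CM(\gamma/t)^{1/2}$. Therefore $I(\gamma')=0$ for $\gamma'\ge\gamma$, while
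$$I(\gamma')\le2CM\gamma=2C\delta V(1/M)\qquad\text{for }\gamma'<\gamma.$$
The right sides of (a) and (b) are decreasing. For $\delta\le1$ and large $M$, their values at $\gamma$ are at least $\frac12BV(1/M)$. So all these processes belong to the class if $\delta$ is small.

With probability $\frac12$ the shift is less than $n\gamma$. Then $[0,T]$ lies in one block, and the shift modulo $\gamma$ is still uniform. Lemma 3.2(ii) gives $P_0(A)\ge\frac14(EQ_\xi(A)-o(1))$, uniformly in $A$. Since $\|\xi\|_p^2\asymp r_T$, Lemma 2.3 completes the proof. □

## References

[1] H.C.P. Berbee, Random Walks with Stationary Increments and Renewal Theory (Mathematical Centre Tracts 112, Amsterdam, 1979).

[2] D. Blanke and D. Bosq, A family of minimax rates for density estimators in continuous time, Stochastic Anal. Appl. 18 (2000) 871–900.

[3] D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997) 982–1000.

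[4] D. Bosq and Yu. Davydov, Local time and density estimation in continuous time, Math. Methods Statist. 8 (1999) 22–45.

[5] R.C. Bradley, A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails, Probab. Theory Related Fields 81 (1989) 1–10.

[6] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surveys 2 (2005) 107–144.

[7] J.V. Castellana and M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[8] F. Comte and F. Merlevède, Super optimal rates for nonparametric density estimation via projection estimators, Stochastic Process. Appl. 115 (2005) 797–826.

[9] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[10] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian and D. Picard, Density estimation by wavelet thresholding, Ann. Statist. 24 (1996) 508–539.

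[11] N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem, Ann. Probab. 11 (1983) 809–813.

[12] R.Z. Khas'minskii and I.A. Ibragimov, On density estimation in the view of Kolmogorov's ideas in approximation theory, Ann. Statist. 18 (1990) 999–1010.

[13] M. Lerasle and R.I. Oliveira, Robust empirical mean estimators, arXiv:1112.3914 (2011).

[14] A.B. Tsybakov, Introduction to Nonparametric Estimation (Springer, New York, 2009).

[15] A.W. van der Vaart and J.H. van Zanten, Donsker theorems for diffusions: necessary and sufficient conditions, Ann. Probab. 33 (2005) 1422–1451.

[16] A. Zygmund, Trigonometric Series, Vol. I, 2nd ed. (Cambridge University Press, Cambridge, 1959).
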